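Claude

*Autonomous unpublished manuscript*

*Article*

# The Cost of Incomplete Orthogonalization: Dimension-Free Convergence Rates of Shor's r-Algorithm on Quadratic Functions

**Abstract**

Space dilation along the gradient difference with parameter $\alpha$ connects steepest descent ($\alpha=1$) with the conjugate gradient method ($\alpha=\infty$). We ask how much of the speed of conjugate gradients remains for finite $\alpha$ when the dimension is large. The setting is a strongly convex quadratic function, exact one-dimensional descent, and the identity as the initial metric. We prove that the error after $k$ iterations is at most $\frac12LR^2\big(1/(\alpha k)+5/k^2\big)$ in every dimension, where $L$ is the largest eigenvalue of the Hessian and $R$ is the initial distance to the minimum. For each fixed $\alpha>1$, this estimate is attained up to an absolute constant as $k\to\infty$, in at most $k+1$ variables. Thus no fixed dilation parameter gives an accelerated method. We also construct, for each fixed $\alpha>1$ and all large $k$, quadratics in at most $k+1$ variables with bounded condition number and relative error at least $k^{-p}$ after $k$ iterations. The bound on the condition number and the exponent $p$ depend only on $\alpha$. On these functions, the errors of steepest descent and conjugate gradients are exponentially small in $k$.

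**Keywords:** r-algorithm; space dilation; conjugate gradient method; convergence rate; lower bound

**MSC:** 90C30; 90C25; 65K05

## 1. Introduction

Our subject is the solution of the problem

$$f(x)\to\min,\quad x\in R^n,$$

by the r-algorithm of Shor [1], written in the form due to Skokov [2]:

$$x_{k+1}=x_k-\gamma_ks_k,\quad s_k=H_kg_k,\quad \gamma_k=\arg\min_\gamma f(x_k-\gamma s_k),\tag{1}$$

$$H_{k+1}=H_k-\Big(1-\frac1{\alpha^2}\Big)\frac{H_ky_ky_k^TH_k}{(y_k,H_ky_k)},\quad y_k=g_k-g_{k+1},\quad H_0=I.\tag{2}$$

Here $g_k=\nabla f(x_k)$, and $\alpha>1$ is the dilation parameter. We write $x^*$ for the minimum point, $f^*=f(x^*)$ and $f_k=f(x_k)$.

In Ref. [3], Burke, Lewis and Overton proved linear convergence on quadratics in two variables. In Ref. [4], a linear rate was obtained for smooth strongly convex functions in any dimension. Krutikov, Tovbis, Gutova, Rozhnov and Kazakovtsev [5] extended this analysis and interpreted (2) as an *incomplete orthogonalization* of the descent direction to earlier gradient differences. For condition number $\kappa$, their Theorem 2 gives

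$$f_k-f^*\le(f_0-f^*)\exp\Big(-\frac{\ln\alpha^2}{\alpha^2-1}\cdot\frac{k}{\kappa^2n}\Big).\tag{3}$$

Complete orthogonalization, $\alpha=\infty$, is the conjugate gradient method (CGM) on quadratics. The authors of [5] compare (1)–(2), which they call HY_g, with a Hestenes–Stiefel variant HY_XS that coincides with the CGM on quadratics. In their Table 1, with $n=1000$ and $\kappa=10^4$, the two methods need 912 and 482 iterations. So HY_g finishes in fewer than $n$ iterations and within a factor of two of the CGM. Estimate (3) guarantees only a constant reduction of the error when $k\le n$, and it deteriorates as $\alpha\to\infty$.

This suggests a question. Does incomplete orthogonalization retain the dimension-free speed of the CGM, up to a factor depending on $\alpha$? We show that it does not. Put

$$\chi=\alpha+\sqrt{\alpha^2-1}.$$

We obtain three results for method (1)–(2) on strongly convex quadratics, with $L$ and $R$ as in the abstract.

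(1) In every dimension, $f_k-f^*\le\frac12LR^2\big(1/(\alpha k)+5/k^2\big)$. The rate $1/k^2$ of the CGM therefore persists for the first $\alpha$ iterations (Theorem 1).

(2) For fixed $\alpha>1$ and $k\to\infty$, there are quadratics in at most $k+1$ variables with $f_k-f^*\ge(1-o(1))LR^2/(8e\chi k)$. When the dimension may grow, the worst-case number of iterations for a fixed relative accuracy $\varepsilon$ is asymptotically at least $\kappa\ln(1/\varepsilon)/(4\chi)$. This is the count for steepest descent divided by $\chi$ (Theorem 2).

(3) For fixed $\alpha>1$, there is no dimension-free linear rate, even when $\kappa$ is bounded by a suitable constant $\kappa_0(\alpha)$. The relative error can be as large as $k^{-p}$ with $p=p(\alpha)$. Consequently, the factor $1/n$ in (3) is optimal up to a logarithm (Theorem 3).

Two of our starting points are classical. Shor [1] measured the distance to the minimum in the current metric in his analysis of dilation along the gradient. Akaike [6] treated steepest descent as a transformation of spectral measures, and Ref. [7] extended this approach to Hilbert spaces. Our lower bounds rest on an explicit spectral measure that is stationary for (1)–(2), and on a proof of its stability.

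Section 2 contains the upper bound. Section 3 reduces the method to a recurrence for one scalar function. Sections 4 and 5 prove the two lower bounds, and Section 6 summarizes the results.

## 2. Dimension-Free Convergence Rate of the Method with Incomplete Orthogonalization

**Condition 1.** The function is $f(x)=f^*+\frac12(x-x^*,Q(x-x^*))$, where $Q$ is symmetric and positive definite. Its largest eigenvalue is $L$, its condition number is $\kappa$, and $R=\|x_0-x^*\|$.

Denote

$$A_k=H_k^{-1},\quad D_k=2(f_k-f^*),\quad R_k^2=(x_k-x^*,A_k(x_k-x^*)),$$

$$a_k=(g_k,H_kg_k),\quad t_k=\frac{(g_{k+1},H_kg_{k+1})}{a_k},\quad \theta(t)=\frac{1+t/\alpha^2}{1+t},\quad\theta_k=\theta(t_k).$$

Inverting (2) gives

$$A_{k+1}=A_k+(\alpha^2-1)\frac{y_ky_k^T}{(y_k,H_ky_k)}.\tag{4}$$

**Lemma 1.** Let Condition 1 hold and $g_k\ne0$. Then

$$D_k-D_{k+1}=\gamma_ka_k,\quad R_k^2-R_{k+1}^2=\gamma_k(D_k+D_{k+1}),\quad a_{k+1}=\theta_kt_ka_k,\tag{5}$$

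$$L\gamma_k\ge1+t_k,\quad D_k^2\le a_kR_k^2.\tag{6}$$

**Proof of Lemma 1.** Take $x^*=0$. Exact descent gives $\gamma_k=a_k/(s_k,Qs_k)$ and $(g_{k+1},H_kg_k)=0$. Hence $(y_k,H_ky_k)=a_k(1+t_k)$, and the first and third equalities in (5) follow.

Since $(y_k,x_{k+1})=\gamma_k(s_k,g_{k+1})=0$, the correction in (4) does not contribute to $R_{k+1}$. Therefore $R_{k+1}^2=R_k^2-2\gamma_kD_k+\gamma_k^2a_k$, which gives the second equality.

From $H_k\le I$ we obtain

$$a_k(1+t_k)\le\|y_k\|^2\le L\gamma_k^2(s_k,Qs_k)=L\gamma_ka_k.$$

The second inequality in (6) is the Cauchy–Schwarz inequality for $D_k=(g_k,x_k)$. $\square$

**Theorem 1.** Let Condition 1 hold. Then method (1)–(2) satisfies, for every $n$ and every $k\ge1$,

$$f_k-f^*\le\frac{LR^2}{2}\Big(\frac1{\alpha k}+\frac5{k^2}\Big).\tag{7}$$

**Proof of Theorem 1.** Multiplying $f$ by a positive constant does not change the iterates, so let $L=1$. We may assume $D_k>0$. All sums below run over $0\le i<k$. Put

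$$\Gamma=\frac{R^2}{2D_k},\quad \ell_i=\ln\frac{a_iR^2}{D_k^2}.$$

By Lemma 1, $\ell_i\ge0$ for $i\le k$, and

$$\sum\gamma_i\sqrt{D_iD_{i+1}}\le\frac{R^2}2,\quad \sum\frac{\gamma_ia_i}{D_iD_{i+1}}\le\frac1{D_k}.$$

The first inequality gives $\sum\gamma_i\le\Gamma$. Hölder's inequality, applied to the two sums with weights $2/3$ and $1/3$, gives $\sum\gamma_ie^{\ell_i/3}\le2^{1/3}\Gamma$. Since $\ell^2\le36e^{-2}e^{\ell/3}$ for $\ell\ge0$,

$$\sum\gamma_i\ell_i^2\le\tfrac{25}4\Gamma.\tag{8}$$

Next, (5) and (6) imply

$$\ell_i-\ell_{i+1}=\ln\Big(1+\frac1{t_i}\Big)-\ln\Big(1+\frac{t_i}{\alpha^2}\Big)\ge\frac1{\gamma_i}-\frac{\gamma_i}{\alpha^2}.$$

Multiply by $(i+1)^2$, sum by parts, and use (8). For $X=\sum(i+1)^2/\gamma_i$ this yields

$$X\le\frac{k^2\Gamma}{\alpha^2}+\sum(2i+1)\ell_i\le\frac{k^2\Gamma}{\alpha^2}+5\sqrt{X\Gamma}.$$

Hence $\sqrt X\le(k/\alpha+5)\sqrt\Gamma$, and

$$\frac{k^2}2\le\sum(i+1)\le\sqrt{X\Gamma}\le\Big(\frac k\alpha+5\Big)\Gamma.$$

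Since $f_k-f^*=R^2/(4\Gamma)$, this is (7). $\square$

The same proof covers variable parameters $\alpha_k\ge\alpha$, which are allowed in [5]. For comparison, the CGM satisfies $f_k-f^*\le LR^2/(2(2k+1)^2)$ [8].

## 3. Spectral Form of the Method

From now on $\alpha>1$ is fixed. The letters $C,c$ denote positive constants that depend only on $\alpha$ and may change between occurrences.

It is convenient to allow quadratics on a real Hilbert space, with $Q$ bounded, positive and boundedly invertible. The method and Lemma 1 are unchanged. The next lemma brings such examples back to finite dimension.

**Lemma 2.** Let $x_0=0$, and let $\tilde f$ be the restriction of $f$ to $\operatorname{span}\{g_0,Qg_0,\dots,Q^kg_0\}$. Method (1)–(2) generates the same points $x_0,\dots,x_k$ for $f$ and $\tilde f$. Restriction does not increase $L$ or $\kappa$, and

$$0\le\tilde f^*-f^*\le4e^{-4k/\sqrt\kappa}(f_0-f^*).\tag{9}$$

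**Proof of Lemma 2.** By induction, $x_j$, $g_j$ and the range of $H_j-I$ lie in $\operatorname{span}\{g_0,\dots,Q^jg_0\}$. So the two functions have the same gradients at $x_0,\dots,x_k$. The Hessian of $\tilde f$ is a compression of $Q$. Estimate (9) is the standard Chebyshev bound for minimization over a Krylov subspace [8]. $\square$

For $\lambda\le0$ define

$$P_k(\lambda)=\lambda+\frac{a_k}{(g_k,(Q-\lambda A_k)^{-1}g_k)}.$$

Since $P_k(0)=a_k/D_k$, we have

$$D_{k+1}/D_k=1-\gamma_kP_k(0).\tag{10}$$

**Lemma 3.** Write $\gamma,t,\theta$ for $\gamma_k,t_k,\theta_k$. Then

$$P_k(\lambda)=\frac1\gamma+\frac t{\gamma^2\lambda}+O(\lambda^{-2}),\quad\lambda\to-\infty.\tag{11}$$

If $t>0$, then

$$P_{k+1}(\lambda)=\theta\lambda+\frac{\theta tP_k(\lambda)}{1-\gamma P_k(\lambda)}-\frac t{\alpha^2}\cdot\frac{\lambda}{1-\alpha^2\theta\gamma\lambda}.\tag{12}$$

**Proof of Lemma 3.** The method is invariant under linear changes of variables [5] (Theorem 3), and so is $P_k$. We may therefore take $H_k=I$. If $t=0$, then $P_k\equiv1/\gamma$.

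Otherwise, let $e_1,e_2$ be the orthonormal vectors along $g_k,g_{k+1}$. Put $p_1=1/\gamma$ and $p_2=(e_2,Qe_2)$. Then $Qe_1=p_1(e_1-\sqrt t\,e_2)$, and taking Schur complements gives

$$P_k(\lambda)=p_1-\frac{tp_1^2}{p_2-\lambda-S(\lambda)}.\tag{13}$$

Here $S(\lambda)=(b,(\bar Q-\lambda)^{-1}b)$, where $\bar Q$ is the compression of $Q$ to $\{e_1,e_2\}^\perp$ and $b$ is the projection of $Qe_2$ onto that subspace. This proves (11).

By (4), $A_{k+1}=I+(\alpha^2\theta-1)(e_1-\sqrt t\,e_2)(e_1-\sqrt t\,e_2)^T$. The operator $M=Q-\lambda A_{k+1}$ thus has entries

$$M_{11}=p_1-\alpha^2\theta\lambda,\quad M_{12}=-\sqrt t\,(M_{11}+\lambda),\quad M_{22}=p_2-\lambda-t(\alpha^2\theta-1)\lambda.$$

Its other blocks are those of $Q-\lambda$. Hence

$$P_{k+1}=\lambda+\theta\big(M_{22}-M_{12}^2/M_{11}-S\big).$$

Using $1-\theta-\theta t=-t/\alpha^2$, we obtain

$$P_{k+1}(\lambda)=\theta\big(p_2-tp_1-S(\lambda)\big)+\frac t{\alpha^2}\Big(\omega-\frac{\omega^2}{\omega-\lambda}\Big),\quad\omega=\frac{p_1}{\alpha^2\theta}.\tag{14}$$

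Eliminating $S$ by (13) gives (12). $\square$

## 4. Absence of Acceleration for a Finite Dilation Parameter

### 4.1. A Stationary Spectral Measure

Let $\lambda_\pm=2\alpha\chi^{\pm1}$ be the roots of $\lambda^2-4\alpha^2\lambda+4\alpha^2$. Consider

$$G(\lambda)=\frac{2\alpha-(2\alpha-1)\lambda-\sqrt{(\lambda_--\lambda)(\lambda_+-\lambda)}}{2(\alpha-1)\lambda^2},$$

with the root positive for $\lambda<\lambda_-$. This function is holomorphic outside $\{0\}\cup[\lambda_-,\lambda_+]$. It behaves as $-1/\lambda$ at infinity and as $-1/(2\lambda)$ at zero. By Stieltjes inversion, $G(\lambda)=\int d\nu(s)/(s-\lambda)$, where $\nu$ is the probability measure with mass $1/2$ at zero and density

$$\frac{\sqrt{(\lambda_+-s)(s-\lambda_-)}}{2\pi(\alpha-1)s^2},\quad\lambda_-\le s\le\lambda_+.$$

Let $Q_*$ be multiplication by $s$ in $L^2(\nu)$, and let $\mathbf e\in L^2(\nu)$ be the constant function $1$. Put $P_*=\lambda+1/G$, so that $P_*(\lambda)=-\lambda+O(\lambda^2)$ at zero. We will show that $P_*$ is a fixed point of (12), and then perturb the singular operator $Q_*$ to a positive definite one.

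Introduce a new variable $z$ by

$$\varphi(z)=\frac{\sqrt{\alpha^2(1-z)^2+4z}-\alpha(1-z)}2,\quad\lambda(z)=-\frac{\alpha(1-z)}{\varphi}=1-\frac z{\varphi^2}.$$

The function $\lambda(z)$ maps $(0,1]$ onto $(-\infty,0]$, and $z\lambda(z)\to-\alpha^2$ as $z\to0$. The equation $\varphi^2+\alpha(1-z)\varphi=z$ implies

$$\begin{gathered}z(1+\alpha\varphi)=\varphi(\varphi+\alpha),\quad(1-z)(1+\alpha\varphi)=1-\varphi^2,\\(1+z)(1+\alpha\varphi)=(\varphi+\chi)(\varphi+1/\chi).\end{gathered}\tag{15}$$

At $\lambda=\lambda(z)$, the square root in $G$ equals $\alpha(1+z)/\varphi$. Substitution gives $G=-1/(\lambda(1+\varphi))$, and therefore

$$P_*(\lambda(z))=F_*(z):=\alpha(1-z).$$

Let $\mathcal W$ be the Banach algebra of power series with real, absolutely summable coefficients, equipped with the $\ell^1$ norm. By Wiener's lemma, an element with no zeros in the closed unit disk is invertible in $\mathcal W$.

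The radicand in $\varphi$ equals $\alpha^2(1-e^{i\vartheta}z)(1-e^{-i\vartheta}z)$, where $\cos\vartheta=1-2/\alpha^2$. Since $\sqrt{1-z}$ has summable coefficients, $\varphi\in\mathcal W$. We have $\varphi(0)=0$, $\varphi(1)=1$ and $\varphi(-1)=-1/\chi$.

By (15), $|\varphi|=1$ forces $|z|=1$, and $\varphi^2=1$ forces $z=1$. Thus $\varphi$ maps the open disk into itself, and $|\varphi(z)|\le|z|$ by the Schwarz lemma. It also follows that

$$\frac{1-\varphi}{1-z}=\frac{1+\alpha\varphi}{1+\varphi}\in\mathcal W,\qquad\frac{\varphi-\varphi(-1)}{1+z}=\frac{1+\alpha\varphi}{\varphi+\chi}\in\mathcal W.\tag{16}$$

For $F\in\mathcal W$ near $F_*$, put

$$\gamma=1/F(0),\quad t=-\alpha^2F'(0)/F(0)^2,\quad\theta=\theta(t),$$

and let $T(F)$ be the right-hand side of (12) with $P_k=F$ and $\lambda=\lambda(z)$. By Lemma 3, if $P_k(\lambda(z))=F(z)$ on $(0,1]$, then $P_{k+1}(\lambda(z))=T(F)(z)$.

The map $T$ is analytic from a neighborhood of $F_*$ into $\mathcal W$. Indeed, at $F_*$ we have $t=\alpha$ and $\gamma=\theta=1/\alpha$, so $E=(1-\gamma F)/z$ is close to $1$ in $\mathcal W$. The first two terms of (12) add up to $\theta(z\lambda+tF/E)/z$. The expression in parentheses lies in $\mathcal W$ and vanishes at zero. The last fraction in (12) equals $\psi/(1-(\alpha^2\theta\gamma-1)\psi)$, where

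$$\psi=\frac\lambda{1-\lambda}=-\frac{\alpha(1-z)\varphi}z\in\mathcal W,\qquad\lambda=\psi-\frac{\alpha^2(1-z)^2}z.\tag{17}$$

Finally, (17) gives the fixed-point property:

$$T(F_*)=\frac{\lambda-\psi}\alpha+\frac{\alpha(1-z)}z=F_*.$$

### 4.2. Stability of the Stationary Measure

Let $\mathcal L$ be the derivative of $T$ at $F_*$, and put $\beta=(\alpha-1)/2$. Denote by $l_1,l_2$ the differentials of $\ln(\theta\gamma)$ and $\ln(\theta t)$ in a direction $\delta\in\mathcal W$. The differentials of $\ln\theta$, $\ln t$ and $\ln\gamma$ are then $-\beta l_2$, $(1+\beta)l_2$ and $l_1+\beta l_2$. Differentiating (12), we find

$$\mathcal L\delta=\frac\delta{z^2}+(l_1+\beta l_2)\frac{\alpha(1-z)^2}{z^2}+l_2\Big[\frac{\alpha(1-z)}z-\frac{\beta\lambda+(1+\beta)\psi}\alpha\Big]-l_1\frac{\psi^2}\alpha.$$

By (17), this becomes

$$z^2\mathcal L\delta=\delta+\alpha(1-z)(l_1u_1+l_2u_2),\tag{18}$$

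where

$$u_1=(1-z)(1-\varphi^2),\quad u_2=z(1+\varphi)+\beta(1-z^2).$$

The following lemma will let us reduce $\mathcal L$ to a shift of Taylor coefficients.

**Lemma 4.** The only zero of $\Delta(z)=u_1(z)u_2(-z)-u_1(-z)u_2(z)$ in the closed unit disk is a simple zero at the origin.

**Proof of Lemma 4.** The function $\Delta$ is odd, $\Delta'(0)=-2(1+\beta)$, and $\Delta(1)=-2u_1(-1)\ne0$. For $z\ne0,\pm1$, it suffices to show $Z(z)\ne Z(-z)$, where

$$Z=\frac{u_2}{u_1}=\frac{\beta(1+z)}{1-\varphi^2}+\frac z{(1-z)(1-\varphi)}.$$

For $0<z<1$, the bound $|\varphi(\pm z)|\le z$ gives $Z(z)>\beta>Z(-z)$.

For non-real $z$, put $Y=(1+\varphi)/(1-\varphi)$. Substitution from (15) yields

$$\frac{1+z}{1-z}=(1+\beta)Y-\frac\beta Y,$$

$$4Z=(1+\beta)(Y^2-1)+3\beta Y+\frac\beta Y+\frac{2\alpha\beta(Y-1)}{(1+\beta)Y-\beta}.$$

The imaginary part of the first identity shows that $\operatorname{Im}Y$ has the sign of $\operatorname{Im}z$. In the open disk $\operatorname{Re}Y>0$, so the real part gives $|Y|^2>\beta/(1+\beta)$. On the boundary, these two inequalities hold in the non-strict form. Hence

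$$|(1+\beta)Y-\beta|^2\le(1+\beta)^2|Y|^2+\beta^2\le\alpha(1+\beta)|Y|^2.$$

The second identity now gives

$$\begin{aligned}\frac{4\operatorname{Im}Z}{\operatorname{Im}Y}&=2(1+\beta)\operatorname{Re}Y+3\beta-\frac\beta{|Y|^2}+\frac{2\alpha\beta}{|(1+\beta)Y-\beta|^2}\\&\ge3\beta-\frac{\beta(\beta-1)}{(1+\beta)|Y|^2}\ge3\beta-\max(\beta-1,0)>0.\end{aligned}$$

Thus $Z(z)$ and $Z(-z)$ lie in opposite open half-planes. $\square$

Put $v_1=(1-z)u_1$ and $v_2=(u_2-Z(-1)u_1)/(1+z)$. By (16), $v_2\in\mathcal W$. Note that $v_1(1)=0$ and $v_2(1)=1$.

**Lemma 5.** There is an equivalent norm $\|\cdot\|_*$ on $\mathcal W$ in which $\|\mathcal L\|_*\le1$. Moreover, $\mathcal Lv_2=v_2$, and $\mathcal L^j\delta\to\delta(1)v_2$ for every $\delta\in\mathcal W$.

**Proof of Lemma 5.** We have $v_1(z)v_2(-z)-v_1(-z)v_2(z)=\Delta(z)$, and $\Delta/z$ is invertible in $\mathcal W$ by Lemma 4. Cramer's rule at the points $\pm z$ shows that every $\delta\in\mathcal W$ has a unique representation

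$$\delta(z)=v_1(z)X_1(z^2)+v_2(z)X_2(z^2),\quad X_1,X_2\in\mathcal W.$$

It also shows that $\|\delta\|_*=\|X_1\|+\|X_2\|$ is an equivalent norm.

The term added to $\delta$ in (18) is a linear combination of $v_1$ and $(1-z^2)v_2$. By uniqueness of the representation, $\mathcal L$ acts as

$$X_1(w)\mapsto\frac{X_1(w)-X_1(0)}w,\qquad X_2(w)\mapsto\frac{X_2(w)-X_2(0)}w+X_2(0).$$

Neither map increases the $\ell^1$ norm. The iterates of the first tend to $0$. The second fixes constants, and its iterates tend to $X_2(1)=\delta(1)$. $\square$

**Lemma 6.** Suppose that a run of the method on a positive definite quadratic, with any initial metric, has $P_0(\lambda(z))=F_*(z)+\delta_0(z)$, where $\delta_0\in\mathcal W$.

(a) If $\|\delta_0\|_*\le\mu\le c$, then $D_j\ge D_0/2$ for $j\le c/\mu$.

(b) If $\delta_0$ is the constant $\mu$, then for each fixed $K$, uniformly in $j\le K/\mu$,

$$D_j/D_0=\exp(-\mu j/\alpha+o(1)),\quad\mu\to0^+.$$

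**Proof of Lemma 6.** Put $\delta_j=T^j(F_*+\delta_0)-F_*$. There is a bounded bilinear map $B$ such that, while $\delta_j$ is small,

$$\delta_{j+1}=\mathcal L\delta_j+B(\delta_j,\delta_j)+O(\|\delta_j\|_*^3).\tag{19}$$

(a) Lemma 5 gives $\|\delta_{j+1}\|_*\le\|\delta_j\|_*+C\|\delta_j\|_*^2$, so $\|\delta_j\|_*\le2\mu$ for $j\le c/\mu$. By (10), $D_{j+1}/D_j=1-\gamma_j\delta_j(1)\ge1-C\mu$. The claim follows after decreasing $c$.

(b) At $z=1$, that is, at $\lambda=0$, we have $T(F)(1)=\theta tF(1)/(1-\gamma F(1))$. Hence

$$(\mathcal L\delta)(1)=\delta(1),\qquad B(\delta,\delta)(1)=\delta(1)\big(l_2+\delta(1)/\alpha\big).$$

Put $\delta=v_2$ in (18), divide by $1-z$, and let $z\to1$. This gives $l_2=-1/\alpha$ for this direction. Therefore $B(v_2,v_2)(1)=0$, and Lemma 5 shows that $\mathcal L^iB(v_2,v_2)\to0$.

Let $d_j=\|\delta_j-\mu\mathcal L^j1\|_*$. As long as $d_i\le\mu$ for all $i<j$, iteration of (19) gives

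$$d_j\le C\mu\sum_{i<j}d_i+C\mu^2\sum_{i<j}\Big(\|\mathcal L^iB(v_2,v_2)\|_*+\|\mathcal L^i1-v_2\|_*+\mu\Big).$$

The two norms in the last sum tend to zero as $i\to\infty$. So the second term is $o(\mu)$, uniformly in $j\le K/\mu$. The discrete Gronwall inequality gives $d_j=o(\mu)$, which also maintains the hypothesis $d_j\le\mu$ when $\mu$ is small.

Thus $\delta_j(1)=\mu+o(\mu)$ and $\gamma_j=1/\alpha+O(\mu)$. It remains to apply (10). $\square$

### 4.3. The Lower Bound

**Theorem 2.** Fix $\alpha>1$ and $\varepsilon\in(0,1)$. For every large $k$ there are a function in at most $k+1$ variables satisfying Condition 1 and a starting point such that, for method (1)–(2) and $k\to\infty$,

$$\frac{f_k-f^*}{f_0-f^*}\to\varepsilon,\qquad k\ge(1-o(1))\frac{\kappa}{4\chi}\ln\frac1\varepsilon,\tag{20}$$

$$f_k-f^*\ge(1-o(1))\,\varepsilon\ln\frac1\varepsilon\cdot\frac{LR^2}{8\chi k}.\tag{21}$$

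**Proof of Theorem 2.** Put $\mu=\alpha\ln(1/\varepsilon)/k$. On $L^2(\nu)$ take

$$f(x)=(\mathbf e,x)+\tfrac12(x,Qx),\quad Q=Q_*+\mu\,\mathbf e\mathbf e^T,\quad x_0=0.$$

Zero is a simple isolated eigenvalue of $Q_*$, and its weight in $\mathbf e$ is $1/2$. Hence the least eigenvalue of $Q$ is $\mu/2+O(\mu^2)$. Also $L\le2\alpha\chi+\mu$, so $\kappa\le(1+o(1))4\alpha\chi/\mu$.

By the Sherman–Morrison formula,

$$(\mathbf e,(Q-\lambda)^{-1}\mathbf e)=\frac1{P_*(\lambda)+\mu-\lambda}.$$

The value and the derivative at $\lambda=0$ give $D_0=1/\mu$ and $R^2=2/\mu^2$. Moreover, $P_0=P_*+\mu$, so Lemma 6(b) gives $D_k/D_0\to\varepsilon$. Relations (20) and (21) follow for this $f$.

Now apply Lemma 2. Since $\kappa=O(k)$, estimate (9) gives $\tilde f^*-f^*=o(1/\mu)$. Strong convexity then gives $\|\tilde x^*-x^*\|^2=o(1/\mu^2)$. Thus (20) and (21) also hold for $\tilde f$. $\square$

Let $W_k(\alpha)$ be the supremum of $(f_k-f^*)/(LR^2)$ over all dimensions, functions satisfying Condition 1, and starting points. Theorems 1 and 2, with $\varepsilon=1/e$, give

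$$\frac1{16e\alpha}<\frac1{8e\chi}\le\liminf_{k\to\infty}kW_k(\alpha)\le\limsup_{k\to\infty}kW_k(\alpha)\le\frac1{2\alpha}.\tag{22}$$

On the functions of Theorem 2, the CGM, and hence HY_XS, reaches relative accuracy $\varepsilon$ in $O(\sqrt k)$ iterations. The two methods of [5] therefore have different orders of worst-case complexity.

## 5. Absence of a Dimension-Free Linear Rate for a Bounded Condition Number

In Theorem 2 the problem is ill-conditioned from the start. We now show that the method can create this ill-conditioning itself. For $O(\ln k)$ iterations it dilates essentially the same three directions and leaves the others almost untouched. It then enters the slow regime of Section 4.

### 5.1. A Self-Similar Run in Three Variables

Choose coordinates in which $x^*=0$ and the Hessian is $I$. The method then acts on pairs $(A,x)=(A_k,x_k)$. We call the spectral measure $\xi$ of $A$ with respect to $x$ the *state*. It has compact support in $(0,\infty)$ and total mass $D_k$. An iteration takes place in the cyclic subspace of $(A,x)$, so each state determines the next.

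A problem with Hessian $Q$, metric $I$ and gradient $g$ corresponds to the pair $(Q^{-1},Q^{-1/2}g)$. Thus every state supported in $[\tau_1,\tau_2]$ is the initial state of a problem with $H_0=I$ and $\kappa\le\tau_2/\tau_1$. An iteration commutes with rescaling the support and with rescaling the mass.

We regard states with three atoms as points of $R^6$, listing their positions and masses. Put $q=\alpha^{2/3}$.

**Lemma 7.** There are a three-atom state $w_*$ and a number $r\in(0,1)$ such that one iteration multiplies the positions of the atoms of $w_*$ by $q$ and their masses by $r$.

**Proof of Lemma 7.** For $\alpha^{-2}\le\omega\le1/q$ put

$$u=\omega+\frac{\omega(q-1)}{1-\omega^2},\quad t=\frac{\alpha^2\omega-1}{1-\omega},\quad\pi_1=\frac{\omega^2}q,\quad\pi_2=1-\pi_1.$$

Then $0<u-\omega<1$, $\theta(t)=1/(\alpha^2\omega)$, and $q(\pi_1u+\pi_2\omega)=u$. On this interval $t$ goes from $0$ to $q(q+1)$. We can therefore choose $\omega$ with $t=\omega(u-\omega)^2$.

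Take $g_0=e_1$ and

$$Q=\begin{pmatrix}1&\sqrt{t\pi_1}&\sqrt{t\pi_2}\\\sqrt{t\pi_1}&q\omega&0\\\sqrt{t\pi_2}&0&qu\end{pmatrix},\quad\text{so that}\quad P_0(\lambda)=1-\frac{t\pi_1}{q\omega-\lambda}-\frac{t\pi_2}{qu-\lambda}.$$

Here $P_0(0)=1-r$, where $r=t/(q^2\omega)=(u-\omega)^2/q^2<1$. Hence $Q$ is positive definite. The vector $e_1$ is cyclic, so the state has three atoms. By (10), $D_1/D_0=r$.

In (13) we have $S(\lambda)=\pi_1\pi_2q^2(u-\omega)^2/(u-\lambda)$. Formula (14) gives

$$P_1(\lambda)=\text{const}-\frac{t\pi_1/q^2}{\omega-\lambda}-\frac{t\pi_2/q^2}{u-\lambda},$$

and (12) gives $P_1(0)=\theta tP_0(0)/r=P_0(0)/q$. Thus $P_1(\lambda)=P_0(q\lambda)/q$. The function $P_k$ determines the state up to its total mass, so the lemma follows. $\square$

Let $\sigma$ be the operation that multiplies positions by $q$ and masses by $r$. Let $\Phi$ be one iteration followed by $\sigma^{-1}$. Then $\Phi(w_*)=w_*$, and $\Phi$ is smooth on three-atom states near $w_*$.

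### 5.2. Entering the Slow Regime

A small addition to a three-atom state is enough to stall the method. Continuity of measures below refers to the weak topology.

**Lemma 8.** For $w$ in a neighborhood of $w_*$ and small $\mu>0$, there is a state $w'+\eta$, continuous in $w$, with the following properties.

(a) The state $w'$ has three atoms, and $|w'-w|\le C\mu$.

(b) The measure $\eta$ is supported in $[c\mu,\mu/\lambda_-]$, and $\int d\eta(\tau)/\tau\le C\mu^2$.

(c) Starting from $w'+\eta$, we have $D_j\ge cD_0$ for $j\le c/\mu$.

**Proof of Lemma 8.** Realize $w$ by the metric $I$, a gradient $\sqrt a\,e_1$, and a positive definite tridiagonal $3\times3$ Hessian $J$ with positive off-diagonal entries. Both $a$ and $J$ depend continuously on $w$. Define $t$ and $\theta=\theta(t)$ by

$$\frac{t\theta}{1+\theta}=\Big(\frac{J_{12}}{J_{11}}\Big)^2.\tag{23}$$

The left-hand side equals $(1/t+1/(t\theta))^{-1}$ and increases from $0$ to $\infty$. Hence $t$ is unique and continuous in $w$.

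Take the orthogonal sum of $L^2(\nu)$ and the plane spanned by $e_1,e_3$. Identify $e_2$ with $\mathbf e$, and extend $Q_*$ by zero. Let $\hat J$ be $J$ with its second row and second column multiplied by $\sqrt{1+1/\theta}$, also extended by zero. Put

$$V=I+(\theta^{-1/2}-1)\mathbf e\mathbf e^T,\qquad Q=VQ_*V+\mu\hat J.$$

The required state is the one given by the Hessian $Q/\mu$, the metric $I$ and the gradient $\sqrt a\,e_1$.

Since $I\le V^2\le\alpha^2I$, the nonzero spectrum of $VQ_*V$ lies in $[\lambda_-,\alpha^2\lambda_+]$. Its kernel is spanned by $e_1$, $e_3$ and a unit vector of $L^2(\nu)$ whose squared inner product with $\mathbf e$ is $\theta/(1+\theta)$. The compression of $\hat J$ to this kernel is therefore $J$, which has simple eigenvalues.

By first-order perturbation theory [9], three eigenvalues of $Q/\mu$ and their weights in $e_1$ differ from those of $J$ by $O(\mu)$. The rest of the spectrum of $Q$ lies in $[\lambda_-,C]$. Its weight in $e_1$ is $O(\mu^2)$, because $\|Qe_1\|=O(\mu)$. This proves (a) and (b).

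For (c) we may use $Q$ in place of $Q/\mu$. By (23), $t_0=t$. In (13) we have $p_1=\mu J_{11}$ and

$$p_2-S(\lambda)=\frac{P_*(\lambda)}\theta+\mu\hat J_{22}-\frac{\mu^2\hat J_{23}^2}{\mu J_{33}-\lambda}.$$

Since $P_*(0)=0$, formula (10) gives $D_1/D_0\ge J_{12}^2/(J_{11}J_{22})\ge c$. By (14), $P_1-P_*$ is the sum of a constant $O(\mu)$ and two terms of the form $O(\mu^2)/(\omega-\lambda)$, with $c\mu\le\omega\le C\mu$.

To estimate these terms in $\mathcal W$, put $E=1/(\alpha(1-z)+\omega)$. Its coefficients are positive, so $\|E\|=1/\omega$, and $\|(1-z)E\|=\|1-\omega E\|/\alpha\le2/\alpha$. By (16), $\|(1-\varphi)E\|\le C$. Therefore

$$\frac1{\omega-\lambda(z)}=\frac{\varphi E}{1-\omega(1-\varphi)E}$$

has norm $O(1/\omega)$. Thus $\|P_1(\lambda(z))-F_*\|_*=O(\mu)$, and Lemma 6(a) applies from the first iterate onward. $\square$

### 5.3. Running the Method Backward

**Lemma 9.** On three-atom states near $w_*$, the map $\Phi$ has a smooth local inverse $\Psi$.

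Moreover, let $w$ be near $w_*$, let $\eta$ be supported in $[1/h,\rho]$, and put $\varepsilon=\int d\eta/\tau$. If $\rho,\varepsilon\le c$, there is a state $w_++\eta_+$, continuous in $(w,\eta)$, such that $\Phi(w_++\eta_+)=w+\eta$. Here $w_+$ has three atoms, $\eta_+$ is supported in $[1/h_+,q\rho]$, and

$$|w_+-\Psi(w)|\le C\sqrt\varepsilon,\quad\int\frac{d\eta_+}\tau\le C\rho^2\varepsilon,\quad qh_+\le h(1+C\varepsilon)+C.\tag{24}$$

**Proof of Lemma 9.** We first invert one iteration. Let $(A',x')$ be a pair, and let $\zeta$ be a real zero of $(x',(A'-\zeta)^{-1}x')$ outside the spectrum of $A'$. Put

$$H'=(A')^{-1},\quad v=(A'-\zeta)^{-1}x',\quad A=A'-\Big(1-\frac1{\alpha^2}\Big)\frac{vv^T}{(v,H'v)},\quad x=Av.\tag{25}$$

Then $A$ is positive definite, with

$$A^{-1}=H'+(\alpha^2-1)\frac{H'vv^TH'}{(v,H'v)}.\tag{26}$$

The descent direction at $(A,x)$ is $v$. Also $x-x'$ is a multiple of $v$, and $x'\perp v$. Exact descent therefore leads from $x$ to $x'$. Since $(v,A^{-1}v)=\alpha^2(v,H'v)$, update (4) leads from $A$ to $A'$.

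Conversely, take the iteration from $\sigma^{-1}w_*$ to $w_*$, with descent direction $v$. Then $v\perp x'$ and $A'v=x'+\zeta_*v$ for some $\zeta_*$. Since $x'$ is cyclic, $\zeta_*$ is not an eigenvalue of $A'$. So this iteration has the form (25). The zero $\zeta_*$ is simple, because the derivative there is $\|v\|^2$.

For nearby three-atom states, define $\Psi$ by (25) with the zero near $\zeta_*$, followed by $\sigma$. This map is smooth, $\Psi(w_*)=w_*$, and $\Phi\circ\Psi$ is the identity. By the inverse function theorem, $\Phi$ and $\Psi$ are mutually inverse near $w_*$.

Apply the same construction to $w+\eta$, realized on $L^2(w)\oplus L^2(\eta)$. The two components of $v=(v_w,v_\eta)$ satisfy

$$c\le\|v_w\|\le C,\quad\|v_\eta\|^2\le C\rho\varepsilon,\quad(v_\eta,H'v_\eta)\le C\varepsilon,\quad\|H'v_\eta\|^2\le Ch\varepsilon.$$

The quantities $\zeta$, $v_w$ and $(v,H'v)$ differ by $O(\varepsilon)$ from their values for $\eta=0$. The operator $A$ is within $C\sqrt{\rho\varepsilon}$ of the direct sum of its own $3\times3$ block and the $\eta$-block of $A'$. Hence its three largest eigenvalues and their weights in $x$ are within $C\sqrt\varepsilon$ of their values for $\eta=0$.

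Since $A\le A'$, the rest of the spectrum of $A$ lies in $(0,\rho]$. Let $\Pi$ be the corresponding spectral projection. The spectral gap is bounded below, so $\Pi$ is within $C\sqrt{\rho\varepsilon}$ of the projection onto $L^2(\eta)$. Consequently,

$$(\Pi x,A^{-1}\Pi x)=(\Pi v,A\Pi v)\le\rho\|\Pi v\|^2\le C\rho^2\varepsilon.$$

Finally, (26) gives $\|A^{-1}\|\le h+C(1+h\varepsilon)$. Applying $\sigma$ proves (24).

The moments of the new state are continuous functions of integrals of continuous functions against $w+\eta$, and its two parts have separated supports. This proves continuity. $\square$

**Theorem 3.** For every $\alpha>1$ there are finite constants $\kappa_0$ and $p$ with the following property. For every sufficiently large $k$, there are a function in at most $k+1$ variables satisfying Condition 1 with $\kappa\le\kappa_0$ and a starting point for which method (1)–(2) gives

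$$f_k-f^*\ge k^{-p}(f_0-f^*).\tag{27}$$

**Proof of Theorem 3.** We run the method backward from a state of Lemma 8. That state is selected by a fixed-point argument, so that the three-atom part stays near $w_*$.

Fix a closed ball $\mathcal B\subset R^6$ centered at $w_*$ on which Lemmas 8 and 9 apply, $\Psi\circ\Phi$ is the identity, and $\Phi$ has a Lipschitz constant $\Lambda\ge1$. Fix $\bar\rho>0$ small enough for Lemma 9 and such that $C\bar\rho^2\le(2\Lambda)^{-2}$, with $C$ from (24). For small $\mu$ put $\rho_j=q^j\mu/\lambda_-$. Let $m$ be the largest index with $\rho_m\le\bar\rho$.

Take any $(w,w_0,\dots,w_m)\in\mathcal B^{m+2}$. Lemma 8 applied to $w$ gives a state $w'+\eta_0$. Put $d_{-1}=w'-w\in R^6$. For $j=0,\dots,m-1$, apply Lemma 9 to $w_j+\eta_j$, and put

$$d_j=w_+-\Psi(w_j),\qquad\eta_{j+1}=\eta_+.$$

By induction, $\eta_j$ is supported in an interval $[1/h_j,\rho_j]$, and

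$$\varepsilon_j:=\int\frac{d\eta_j}\tau\le C\mu^2(2\Lambda)^{-2j},\qquad|d_j|\le C\mu(2\Lambda)^{-j}.$$

Define a new point by

$$\hat w_m=w_*,\qquad\hat w_j=\Phi(\hat w_{j+1}-d_j),\qquad\hat w=\hat w_0-d_{-1}.$$

Downward induction gives

$$|\hat w_j-w_*|\le\sum_{i=j}^{m-1}\Lambda^{i-j+1}|d_i|\le C\mu.$$

For small $\mu$ we thus have a continuous map of $\mathcal B^{m+2}$ into itself. By Brouwer's theorem it has a fixed point. At that point, the states $\xi_j=w_j+\eta_j$ satisfy $\Phi(\xi_{j+1})=\xi_j$, and $\xi_0$ is a state of Lemma 8.

We start the method from $\xi_m$. To bound its condition number, note that $\rho_0h_0\le C$ and, by (24),

$$\rho_{j+1}h_{j+1}\le\rho_jh_j(1+C\varepsilon_j)+C\rho_j.$$

The sums of the $\varepsilon_j$ and of the $\rho_j$ are bounded, so $\rho_mh_m\le C$. Since $\rho_m>\bar\rho/q$, we get $h_m\le C$. Thus $\xi_m$ is supported in a fixed compact subinterval of $(0,\infty)$. It is therefore the initial state of a problem with $H_0=I$ and $\kappa\le\kappa_0$, where $\kappa_0$ does not depend on $\mu$.

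After $m$ iterations the state is $\sigma^m\xi_0$. Hence

$$D_m\ge cr^mD_0\ge c\mu^{p_0}D_0,\qquad p_0=\frac{\ln(1/r)}{\ln q}.$$

Take $\mu=c/k$, with $c$ from Lemma 8(c). Then $D_k\ge D_{m+k}\ge ck^{-p_0}D_0$.

Passing to at most $k+1$ variables by Lemma 2 changes the relative error by an amount exponentially small in $k$. This proves (27) with $p=p_0+1$. $\square$

On the same functions, the Kantorovich estimate [8] bounds the relative error of steepest descent by $e^{-4k/\kappa_0}$, and the CGM does at least as well.

Theorem 3 also limits improvements of (3). Suppose that $f_k-f^*\le(f_0-f^*)e^{-c_nk}$ holds for all $k$ and all quadratics in $n$ variables with $\kappa\le\kappa_0$. Take $k=n-1$ in (27), adding unused variables if necessary. For large $n$ we obtain

$$c_n\le\frac{p\ln n}{n-1},$$

whereas (3) supplies an exponent of order $1/n$.

## 6. Conclusions

On strongly convex quadratics, with exact descent and $H_0=I$, incomplete orthogonalization keeps the $1/k^2$ error bound of the CGM for about $\alpha$ iterations. For fixed $\alpha>1$ and large $k$, its worst-case error over all dimensions is of order $LR^2/(\alpha k)$, with the absolute constants given in (22). The conjugate directions that HY_XS adds to HY_g thus change the order of complexity on this class.

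Incomplete orthogonalization can also be much slower than both of its limiting cases. In sufficiently high dimension, its relative error can be as large as $k^{-p}$ on problems whose condition number is bounded in terms of $\alpha$.

Our lower bounds concern a constant dilation parameter and hold for $k$ beyond a threshold that depends on $\alpha$. We have not determined the exact constant in (22), a lower bound of order $1/(\alpha k)$ that is uniform in both $k$ and $\alpha$, or the best values of $p$ and $\kappa_0$ in Theorem 3.

## References

1. Shor, N.Z. *Minimization Methods for Non-Differentiable Functions*; Springer: Berlin/Heidelberg, Germany, 1985.
2. Skokov, V.A. Note on minimization methods employing space stretching. *Cybern. Syst. Anal.* **1974**, *10*, 689–692.
3. Burke, J.V.; Lewis, A.S.; Overton, M.L. The speed of Shor's R-algorithm. *IMA J. Numer. Anal.* **2008**, *28*, 711–720.
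4. Tovbis, E.; Krutikov, V.; Kazakovtsev, L. Newtonian Property of Subgradient Method with Optimization of Metric Matrix Parameter Correction. *Mathematics* **2024**, *12*, 1618.
5. Krutikov, V.; Tovbis, E.; Gutova, S.; Rozhnov, I.; Kazakovtsev, L. Properties and Application of Incomplete Orthogonalization in the Directions of Gradient Difference in Optimization Methods. *Mathematics* **2025**, *13*, 4036.
6. Akaike, H. On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. *Ann. Inst. Stat. Math.* **1959**, *11*, 1–16.
7. Pronzato, L.; Wynn, H.P.; Zhigljavsky, A.A. Asymptotic behaviour of a family of gradient algorithms in $R^d$ and Hilbert spaces. *Math. Program.* **2006**, *107*, 409–438.
8. Polyak, B.T. *Introduction to Optimization*; Optimization Software: New York, NY, USA, 1987.
9. Kato, T. *Perturbation Theory for Linear Operators*, 2nd ed.; Springer: Berlin/Heidelberg, Germany, 1976.
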